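# Minimax-Optimal Heuristic Blending for Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the smallest regret that heuristic blending can achieve in tabular offline RL. Geng et al. (2024) blend the behavior value function into the Bellman operator with weight $\lambda$ and split the suboptimality into a bias and a regret. Their regret bound grows with the inverse of the smallest data probability, and it is never below the best rate known without a heuristic. We introduce Certified Heuristic Blending (C-HUBL), a single algorithm that, for every $\lambda$ and with the same bias, has regret
$$\tilde O\Big(V_{\max}\Big[\sqrt{H_\lambda CS/N}+HCS/N\Big]\Big).$$
Here $H$ is the original horizon, $H_\lambda$ the shortened horizon, $S$ the number of states, $N$ the sample size, and $C$ a coverage coefficient for one comparator. We prove a matching lower bound and find the exact price of an inaccurate heuristic. On the same problems, every heuristic-free algorithm needs $H/H_\lambda$ times more samples at high accuracy, up to logarithms.

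## 1 Introduction

Offline reinforcement learning (RL) learns a policy from logged transitions. In a tabular problem with horizon $H=1/(1-\gamma)$ and single-policy concentrability $C^*$, the minimax suboptimality is $\tilde\Theta(V_{\max}\sqrt{HC^*S/N})$ when $V_{\max}=H$ (Li et al., 2024).

Heuristic Blending (HUBL; Geng et al., 2024) tries to make the problem easier using the value function of the behavior policy. It replaces a fraction $\lambda$ of each bootstrapped value by this heuristic, which shortens the horizon to $H_\lambda=1/(1-\gamma(1-\lambda))$ at the cost of a bias. However, its finite-sample theorem shows no gain over the best heuristic-free rate. Whenever that bound is nontrivial, it is at least $H_\lambda$ times the rate above, and it can be arbitrarily worse when some state is rare.

In this work, we show that the gain exists and determine its size.

- **An oracle inequality (Theorem 1).** One algorithm competes with all blending factors, including transition-dependent ones. It is not given the behavior policy, and it pays only for coverage of the comparator.
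- **The minimax regret (Theorem 2).** If the heuristic has error at most $\eta V_{\max}$, the minimax regret is, up to logarithms,
$$V_{\max}\min\Big\{1,\ \sqrt{\tfrac{H_\lambda CS}{N}}+\tfrac{HCS}{N}+\min\Big\{\eta,\sqrt{\tfrac{HCS}{N}}\Big\}\Big\}$$
for all $N$, $\lambda$ and $\eta$. The hard instances have zero bias, so the separation from heuristic-free methods holds for the suboptimality itself.
- **Noisy heuristics (Corollary 2).** For $\lambda\le1/2$, independent Monte-Carlo returns give the same rate as the exact value function.

## 2 Related Work

**Tabular offline RL.** Rashidinejad et al. (2021) analyze pessimistic value iteration (VI-LCB) under single-policy concentrability. Li et al. (2024) obtain the minimax rate, and Yin and Wang (2021) give variance-dependent bounds for episodic problems. At $\lambda=0$, Theorem 1 reduces to a bound of this kind. We borrow three tools from this literature: monotone Bernstein penalties (Zhang et al., 2021; Li et al., 2024), leave-one-out decoupling (Agarwal et al., 2020; Li et al., 2024), and total-variance arguments (Azar et al., 2013).

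**RL with heuristics.** The closest result is Theorem 2 of Geng et al. (2024), restated as (3) below. Reshaped MDPs and improvable heuristics appear in Cheng et al. (2021), and are closely related to $\kappa$-greedy policies (Efroni et al., 2018). The case $\lambda=1$ is one-step policy improvement (Brandfonbrener et al., 2021). Golowich and Moitra (2022) study value predictions in online RL. Wilcox et al. (2022) and Nakamoto et al. (2023) use Monte-Carlo returns as a floor for value estimates. Our algorithm also uses a floor, but first lowers it to a level that the learner can attain.

**Falling back on the behavior policy.** Deferring to a baseline where data are scarce is the idea of Laroche et al. (2019). Kidambi et al. (2020) penalize reaching poorly covered states. Rajaraman et al. (2020) prove that cloning a stochastic expert loses $\tilde O(1/N)$ in expectation in episodic problems. Our Lemma 8 is a discounted counterpart, and our second hard family adapts their lower bound.

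## 3 Background

### 3.1 Offline RL and Notation

Consider a finite MDP with $S$ states, action set $\mathcal A$, discount $\gamma$, initial distribution $d_0$, and unknown transitions and rewards $r(s,a)\in[0,1]$. A bound $V^*\le V_{\max}\le H$ is known, and $\pi^*$ is a deterministic optimal policy. The dataset consists of $N\ge4$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$.

The behavior policy is $\mu(a|s)$, chosen arbitrarily where $\mu(s)=0$. It is unknown to the learner. Its value function and Bellman operator are $V^\mu$ and $T^\mu$. We add a symbol $\bot$ meaning "draw the action from $\mu(\cdot|s)$", call $o\in\mathcal A\cup\{\bot\}$ an *option*, and set $\mu(s,\bot)=\mu(s)$. We write $\mathbb E_{s,o}$ and $\mathrm{sd}_{s,o}$ for the mean and standard deviation over $(r,s')$.

For a measure $\rho$, let $\rho(f)=\sum_s\rho(s)f(s)$, and let $V(d_0)=d_0(V)$. The symbol $\lesssim$ hides only universal constants. Define
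$$L=\log(20N^3),\qquad \ell(s,o)=\min\Big\{1,\frac{L}{N\mu(s,o)}\Big\}.$$

A heuristic is a function $h$ from states to $[0,V_{\max}]$ that is independent of the dataset. It is *conservative* if $h\le V^\mu$, and *improvable* if $h\le T^\mu h$. Iterating $T^\mu$ shows that improvable heuristics are conservative. In Geng et al. (2024), the behavior policy stays in the data support, and $h$ equals $V^\mu$ there and $0$ elsewhere. That heuristic is improvable.

### 3.2 Reshaped MDP, Bias and Regret

A *comparator* is a pair $(\pi,\lambda)$, where $\pi$ maps states to options and $\lambda(s,s')\in[0,1]$. Its reshaped value $\tilde V=\tilde V^{\pi}$ solves
$$\tilde V(s)=\mathbb E_{s,\pi(s)}[r+\gamma U(s,s')],\qquad U(s,s')=\lambda(s,s')V^\mu(s')+(1-\lambda(s,s'))\tilde V(s').\tag{1}$$
This is the value of following $\pi$ and, after each transition $(s,s')$, handing control to $\mu$ forever with probability $\lambda(s,s')$. In particular, $0\le\tilde V\le V^*$. Let $\tau\in\{1,2,\dots,\infty\}$ be the handover time, and define
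$$w(s)=\mathbb E\sum_{t<\tau}\gamma^t\mathbf 1\{s_t=s\},\qquad z(s)=\mathbb E\sum_{t\ge\tau}\gamma^t\mathbf 1\{s_t=s\},\qquad \nu(s)=\mathbb E[\gamma^\tau\mathbf 1\{s_\tau=s\}].$$

For $\pi=\pi^*$, the decomposition of Geng et al. (2024) reads
$$V^*(d_0)-V^{\hat\pi}(d_0)=\underbrace{V^*(d_0)-\tilde V^{\pi^*}(d_0)}_{\mathrm{Bias}\;=\;\nu(V^*-V^\mu)}+\underbrace{\tilde V^{\pi^*}(d_0)-V^{\hat\pi}(d_0)}_{\mathrm{Regret}}.\tag{2}$$
Let $d^{\pi^*}$ be the normalized discounted occupancy of $\pi^*$, let $C^*=\max_{s,a}d^{\pi^*}(s,a)/\mu(s,a)$, and let $\mu_{\min}$ be the smallest positive $\mu(s,a)$. For constant $\lambda$, their main theorem bounds the expected regret, up to logarithms, by
$$V_{\max}\min\Big\{1,\ H_\lambda^2\sqrt{\tfrac{S}{HN}}\Big(\sqrt{C^*}+\tfrac{\gamma\lambda H}{\sqrt{\mu_{\min}}}\Big)\Big\}.\tag{3}$$
This is nontrivial only if $C^*<\infty$, and then $C^*\le1/\mu_{\min}$. Since $1+\gamma\lambda H=H/H_\lambda$, the second entry is at least $H_\lambda\sqrt{HC^*S/N}$.

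The bias does not depend on the algorithm, so we keep it unchanged and study the regret.

## 4 Certified Heuristic Blending (C-HUBL)

### 4.1 Motivation

A high value of $h(s)$ says that the behavior policy does well from $s$. The learner can collect that value only if the data show how to act afterwards. HUBL does not check this, and so its bound needs a term such as $1/\mu_{\min}$.

**Proposition 1.** *There are instances with $\gamma=1/2$, $\lambda=V_{\max}=1$, $h=V^\mu$, $S=O(\sqrt N)$ and $C^*=O(1)$ on which HUBL with VI-LCB has expected regret at least $0.1-o(1)$ as $N\to\infty$.*

C-HUBL therefore estimates the risk that imitation fails from each state, and subtracts it from the heuristic.

### 4.2 Algorithm

Divide the rewards and $h$ by $V_{\max}$. Then $V_{\max}=1$, and $r\in[0,1]$ still holds because $r\le V^*$. For $x\in[0,2]^n$ with mean $\bar x$ and variance $\hat\sigma^2=\frac1n\sum_i(x_i-\bar x)^2$, let
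$$\Phi(x)=\bar x-\max\big\{4\hat\sigma\sqrt{L/n},\ 32L/n\big\}-2/n .$$

**Step 0: Splitting the data.** Form four folds of $m=\lfloor N/4\rfloor$ tuples. Let $n_j(s,o)$ count the tuples of fold $j$ with state $s$ and action $o$, where $\bot$ matches every action. Let $\Phi^j_{s,o}[F]$ be $\Phi$ applied to the values of $F(r,s')$ on these tuples, or $-\infty$ if there are none. Let $\hat\mu_0$ and $\hat\mu_1$ be the empirical behavior policies of folds 3 and 4, arbitrary at unseen states. Set
$$\kappa(s)=\frac1{1+\min\{n_3(s,\bot),n_4(s,\bot)\}}.$$

**Step 1: Certifying the heuristic.** Solve
$$v(s)=\max\big\{0,\ \Phi^1_{s,\bot}[1-\gamma+\gamma v(s')]-\kappa(s)\big\}.\tag{4}$$
The imitation risk is $u=1-v$, and the certified heuristic is $g=(h-u)_+$.

**Step 2: Planning.** With $\hat Q(s,o)=\Phi^2_{s,o}[r+\gamma\hat V(s')]-\kappa(s)\mathbf 1\{o=\bot\}$, solve
$$\hat V(s)=\min\big\{1,\ \max\{g(s),\ \max_o\hat Q(s,o)\}\big\}.\tag{5}$$
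Let $B=\{s:\hat V(s)=g(s)\}$. For $s\notin B$, choose $o(s)\in\arg\max_o\hat Q(s,o)$.

**Step 3: Acting.** The policy $\hat\pi$ plays $o(s)$ until it first enters $B$, executing $\bot$ with $\hat\mu_0$. From then on it follows $\hat\mu_1$. Its *stationary version* always plays $o(s)$ outside $B$ and $\hat\mu_0$ in $B$.

By Lemma 1, both (4) and (5) are fixed-point equations of $\gamma$-contractions on $[0,1]^S$, so value iteration solves them. Step 2 is blending with heuristic $g$ and the learned factor $\mathbf 1\{s'\in B\}$.

## 5 Understanding C-HUBL

### 5.1 Competing with Every Blending Factor

For a comparator $(\pi,\lambda)$, define
$$\Gamma=\sum_sw(s)\ell(s,\pi(s)),\qquad \Xi=\sum_sz(s)\ell(s,\bot),\qquad \sigma(s)=\mathrm{sd}_{s,\pi(s)}[r+\gamma U(s,s')].$$
Thus $\Gamma$ measures the lack of data before the handover, and $\Xi$ measures it afterwards.

**Theorem 1.** *Let $h$ be conservative. For every comparator $(\pi,\lambda)$, the output of C-HUBL satisfies*
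$$\tilde V^\pi(d_0)-\mathbb E V^{\hat\pi}(d_0)\lesssim\sum_sw(s)\sigma(s)\sqrt{\ell(s,\pi(s))}+V_{\max}(\Gamma+\Xi)+\mathrm{Err},\tag{6}$$
*where $\mathrm{Err}=\min\{\nu(V^\mu-h),\ V_{\max}\sqrt\Xi\}$. Moreover,*
$$\tilde V^\pi(d_0)-\mathbb E V^{\hat\pi}(d_0)\lesssim V_{\max}\big(\sqrt\Gamma+\Xi\big)+\mathrm{Err}.\tag{7}$$
*If $h$ is improvable, the stationary version satisfies the same bounds.*

The proof is in Appendix A. With an exact heuristic, only the steps before the handover are charged at the rate $N^{-1/2}$. The algorithm does not depend on $\lambda$, so in (2) it achieves the best trade-off between the bias and this bound.

In the parameters of (3), the result is as follows.

**Corollary 1.** *In the setting of Geng et al. (2024) with $C^*<\infty$, the stationary version satisfies, for every constant $\lambda$,*
$$\mathbb E[\mathrm{Regret}]\lesssim V_{\max}\min\Big\{1,\ \sqrt{\tfrac{HC^*SL}{N}},\ \sqrt{\tfrac{H_\lambda L}{N\mu_{\min}}}+\tfrac{(H-H_\lambda)L}{N\mu_{\min}}\Big\}.$$

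The second entry recovers the rate of Li et al. (2024) in expectation. The third goes below that rate, because its leading term depends only on the shortened horizon. For example, if $\mu_{\min}\asymp1/S$ and $\lambda\asymp1$, its leading term is smaller than (3) by a factor $\sqrt{HS}$, and smaller than the second entry by at least $\sqrt H$, up to constants and logarithms.

### 5.2 Minimax Regret

Fix a constant $\lambda\in[0,1]$ and $\eta\in[0,1]$. For the comparator $(\pi^*,\lambda)$, the measures $w$ and $z$ have masses $H_\lambda$ and $H-H_\lambda$. Let $\mathcal I(C,\eta)$ be the class of instances with at most $S$ states and $V^*\le V_{\max}$ such that

1. $w(s)\le CH_\lambda\,\mu(s,\pi^*(s))$ and $z(s)\le CH\,\mu(s)$ for all $s$;
2. $h$ is conservative, and $V^\mu-h\le\eta V_{\max}$ on the data support.

An estimate $h'$ with $\|h'-V^\mu\|_\infty\le\eta V_{\max}/2$ gives such a heuristic, namely $(h'-\eta V_{\max}/2)_+$.

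**Theorem 2.** *Let*
$$\mathcal R=V_{\max}\min\Big\{1,\ \sqrt{\tfrac{H_\lambda CS}{N}}+\tfrac{HCS}{N}+\min\Big\{\eta,\sqrt{\tfrac{HCS}{N}}\Big\}\Big\}.$$

*(a) On every instance in $\mathcal I(C,\eta)$, C-HUBL has $\mathbb E[\mathrm{Regret}]\lesssim L\,\mathcal R$.*

*(b) Let $S\ge5$, $C\ge6$ and $\gamma\ge1/2$. For every algorithm, some two-action instance in $\mathcal I(C,\eta)$ with $\mathrm{Bias}=0$ and $C^*\le C$ has $\mathbb E[\mathrm{Regret}]\gtrsim\mathcal R$.*

*(c) Under the same conditions, for every algorithm that ignores $h$, some instance in $\mathcal I(C,0)$ with $\mathrm{Bias}=0$ and $C^*\le C$ has $\mathbb E[\mathrm{Regret}]\gtrsim V_{\max}\min\{1,\sqrt{HCS/N}\}$.*

The proof is in Appendix B. The theorem has three consequences.

First, the number of samples needed for regret $\varepsilon V_{\max}$, with $\varepsilon$ below a small constant, is
$$\tilde\Theta\Big(CS\Big[\frac{H_\lambda}{\varepsilon^2}+\frac H\varepsilon\Big]\Big)\ \text{ with }h=V^\mu,\qquad\tilde\Theta\Big(\frac{CSH}{\varepsilon^2}\Big)\ \text{ without a heuristic}.$$
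No sharper analysis of a heuristic-free method can close this gap.

Second, the heuristic must be accurate to order $\varepsilon V_{\max}$. A much coarser one brings no worst-case gain.

Third, the coverage that matters is that of the first $H_\lambda$ steps, normalized by $H_\lambda$. A bound on $C^*$ alone gives only $w\le C^*H\mu$, which returns the heuristic-free rate.

### 5.3 Monte-Carlo Heuristics and Occupancy Data

In practice HUBL uses sampled returns in place of $V^\mu$, with $\lambda\le0.1$.

**Corollary 2.** *Suppose that, instead of $h$, the learner receives $N$ further i.i.d. pairs $(s_i,R_i)$ with $s_i\sim\mu$, $R_i\in[0,V_{\max}]$ and $\mathbb E[R_i|s_i]=V^\mu(s_i)$. Let $\bar R(s)$ be the mean of the $n(s)$ labels at $s$, and set $h(s)=\big(\bar R(s)-V_{\max}\sqrt{L/(2n(s))}\big)_+$, or $0$ if $n(s)=0$. Then (7) holds without the term $\mathrm{Err}$ for every comparator with $\lambda\le1/2$.*

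When $\mu$ is the discounted occupancy of the behavior policy, coverage after the handover is automatic. The heuristic can then even change the exponent of $N$.

**Corollary 3.** *Let $\mu$ be the discounted occupancy of the behavior policy from $d_0$, and let $h=V^\mu$.*

*(a) If $\lambda$ is constant and $w(s)\le CH_\lambda\mu(s,\pi^*(s))$ for all $s$, then*
$$\mathbb E[\mathrm{Regret}]\lesssim V_{\max}\big(\sqrt{H_\lambda CSL/N}+HCSL^2/N\big).$$

*(b) For $S\ge5$ and $\gamma\ge1/2$, there is a family of such instances with $C^*\le2$ on which C-HUBL has expected suboptimality $\lesssim V_{\max}HSL/N$, while every algorithm that ignores $h$ has worst-case expected suboptimality $\gtrsim V_{\max}\min\{1,\sqrt{HS/N}\}$.*

Proposition 1 and the corollaries are proved in Appendix C.

## 6 Conclusion

We have characterized the regret of heuristic blending in tabular offline RL. The shortened horizon is paid for at the RL rate $N^{-1/2}$, and the remaining horizon at the imitation rate $N^{-1}$. One algorithm attains this for all blending factors, and no algorithm improves on it by more than a logarithmic factor.

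## A Extended Results for Theorem 1

Throughout the appendices, $V_{\max}=1$. We show that $\hat V$ is nearly as large as $\tilde V$, and then that $\hat\pi$ earns at least $\hat V$ in expectation.

### A.1 Technical Lemmas

#### A.1.1 Concentration

**Lemma 1.** *On $[0,2]^n$, $\Phi$ is coordinatewise nondecreasing and 1-Lipschitz in the sup norm.*

*Proof.* The function $\Phi$ is Lipschitz, and the two entries of its maximum tie only on a null set. Where the second entry is larger, $\partial_i\Phi=1/n$. Where the first is larger, $\hat\sigma>8\sqrt{L/n}$, so
$$\partial_i\Phi=\frac1n\Big(1-4\sqrt{L/n}\,\frac{x_i-\bar x}{\hat\sigma}\Big)\ge0 .$$
In both cases the gradient is a probability vector, which gives both claims. ∎

**Lemma 2.** *Let $X_1,\dots,X_n\in[0,2]$ be i.i.d. With probability at least $1-5e^{-L}$,*
$$2/n\le\mathbb EX_1-\Phi(X)\le8\,\mathrm{sd}(X_1)\sqrt{L/n}+66L/n .$$

*Proof.* The case $n=1$ is immediate. For $n\ge2$, we use Theorems 4 and 10 of Maurer and Pontil (2009). They state that, for i.i.d. $Z_i\in[0,1]$ with unbiased sample variance $V_n$, each of the inequalities
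$$\mathbb EZ_1-\bar Z\le\sqrt{\tfrac{2V_n\log(2/\delta)}n}+\tfrac{7\log(2/\delta)}{3(n-1)},\qquad\sqrt{V_n}\le\mathrm{sd}(Z_1)+\sqrt{\tfrac{2\log(1/\delta)}{n-1}}$$
holds with probability at least $1-\delta$.

Let $p$ denote the maximum in the definition of $\Phi$. The first inequality, applied to $X/2$ and $1-X/2$ with $\delta=2e^{-L}$, gives
$$|\mathbb EX_1-\bar X|\le2\hat\sigma\sqrt{L/n}+28L/(3n)\le p .$$
The second, with $\delta=e^{-L}$, gives $\hat\sigma\le\mathrm{sd}(X_1)+4\sqrt{L/n}$. Hence $p\le4\,\mathrm{sd}(X_1)\sqrt{L/n}+32L/n$. Finally, $\mathbb EX_1-\Phi(X)\in[2/n,\,2p+2/n]$. ∎

Call $F_s(V;r,s')\in[0,2]$ a *test* if it is nonrandom and 1-Lipschitz in $V\in[0,1]^S$ for the sup norm.

**Lemma 3.** *(a) With probability at least $1-1/N$, $\min\{1,L/n_j(s,o)\}\le56\,\ell(s,o)$ for all $j,s,o$. In particular, $\kappa(s)\le56\,\ell(s,\bot)$.*

*(b) Let $(j,f)$ be $(1,v)$ or $(2,\hat V)$, fix a test, and write $F=F_s(f;\cdot)$. Outside a further event of probability at most $1/N$, all $(s,o)$ satisfy*
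$$\Phi^j_{s,o}[F]\le\mathbb E_{s,o}F,\qquad\min\{1,\ \mathbb E_{s,o}F-\Phi^j_{s,o}[F]\}\lesssim\mathrm{sd}_{s,o}(F)\sqrt{\ell(s,o)}+\ell(s,o).$$

*Proof.* (a) Note that $m\ge N/7$. If $m\mu(s,o)<8L$, then $\ell(s,o)\ge1/56$ and there is nothing to prove. There are at most $m$ other pairs. For each of them and each fold, the Chernoff bound gives $n_j(s,o)\ge m\mu(s,o)/2$ except with probability $e^{-L}$. A union bound finishes (a).

(b) Condition on the other folds and on the states $s_i$ of the tuples in fold $j$. Fix $s$. For $y\in[0,1]$, let $f^y$ solve the fixed-point system for $f$ with the equation at $s$ replaced by $f^y(s)=y$. Then $f^y$ does not depend on the tuples of fold $j$ at $s$, and $f=f^{f(s)}$. Also,
$$\|f^y-f^{y'}\|_\infty\le\max\{|y-y'|,\ \gamma\|f^y-f^{y'}\|_\infty\},$$
so $\|f^y-f^{y'}\|_\infty\le|y-y'|$.

Apply Lemma 2 to $F_s(f^y;\cdot)$ for each $y\in\{0,1/N,\dots,1\}$. Here we also condition on the tuples at other states and, when $o\in\mathcal A$, on the actions at $s$. At most $2n_j(s,\bot)$ options at $s$ have data. Summing over $s$, the failure probability is at most $2N(N+1)\cdot5e^{-L}\le1/N$.

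Replacing the nearest grid point by $f(s)$ changes the mean, the standard deviation and $\Phi$ by at most $1/N$ each. So, for $n=n_j(s,o)\ge1$,
$$0\le\mathbb E_{s,o}F-\Phi^j_{s,o}[F]\le8\,\mathrm{sd}_{s,o}(F)\sqrt{L/n}+76L/n .$$
If $n\ge L$, part (a) gives $L/n\le56\,\ell(s,o)$. If $n<L$, including $n=0$, it gives $1\le56\,\ell(s,o)$. Both cases yield the claim. ∎

Fix the comparator of Theorem 1. Let $\mathcal E$ be the event that Lemma 3 holds for the following four tests:

- $1-\gamma+\gamma V(s')$ on fold 1;
- $r+\gamma V(s')$ on fold 2;
- $r+\gamma\big[\lambda\min\{V^\mu,V\}(s')+(1-\lambda)\min\{\tilde V,V\}(s')\big]$ on fold 2, once for $(\pi,\lambda)$ and once for the comparator $(\bot,0)$.

Then $\mathbb P(\mathcal E)\ge1-5/N$. The event $\mathcal E$ belongs to the $\sigma$-field $\mathcal F$ generated by folds 1 and 2 and by the states $s_i$ of folds 3 and 4.

#### A.1.2 Planning Component

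In this part, a comparator may start from any measure $\rho$ of mass at most one, with $w$, $\nu$ and $\Gamma$ defined accordingly. Write $\mathbb E_s$, $\mathrm{sd}_s$ and $\ell_s$ for the quantities at $(s,\pi(s))$. By the definitions of $w$ and $\nu$, every function $f$ satisfies
$$\sum_sw(s)\big(f(s)-\gamma\mathbb E_s[(1-\lambda)f(s')]\big)=\rho(f),\qquad\sum_sw(s)\,\gamma\mathbb E_s[\lambda f(s')]=\nu(f).\tag{8}$$

We will use one special case twice. If $(\bot,0)$ is started from the handover measure $\nu$ of $(\pi,\lambda)$, then its value is $V^\mu$, its occupancy is $z$, its handover measure is zero, and its $\Gamma$ equals $\Xi$.

**Lemma 4.** $\sum_sw(s)\sigma(s)\sqrt{\ell_s}\le\sqrt{3\Gamma}$.

*Proof.* Since $r,U\in[0,1]$, we have $(r+\gamma U)^2\le3r+\gamma U^2$. By convexity,
$$\sigma(s)^2\le3\mathbb E_sr+\gamma\mathbb E_s[\lambda V^\mu(s')^2+(1-\lambda)\tilde V(s')^2]-\tilde V(s)^2 .$$
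By (8) and (1),
$$\sum_sw(s)\sigma(s)^2\le3\sum_sw(s)\mathbb E_sr+\nu(V^\mu)\le3\rho(\tilde V)\le3 .$$
Now apply Cauchy–Schwarz. ∎

**Lemma 5.** *Let $Y$ and $G$ take values in $[0,1]$, let $b\ge0$, and put $Z=\lambda G(s')+(1-\lambda)Y(s')$. Suppose that, for a universal constant $c$ and all $s$,*
$$Y(s)\le\gamma\mathbb E_sZ+\delta(s),\qquad\delta(s)=b(s)+c\,\mathrm{sd}_s(\gamma Z)\sqrt{\ell_s}+c\,\ell_s .$$
*Then $\rho(Y)\lesssim\nu(G)+w(b)+\Gamma$.*

*Proof.* Let $D=w(\delta)$. By (8), $\rho(Y)\le\nu(G)+D$. Next,
$$(\gamma\mathbb E_sZ)^2\ge Y(s)^2-2Y(s)\big(Y(s)-\gamma\mathbb E_sZ\big)\ge Y(s)^2-2\delta(s).$$
Therefore
$$\mathrm{sd}_s(\gamma Z)^2\le\gamma\mathbb E_s[\lambda G(s')^2+(1-\lambda)Y(s')^2]-Y(s)^2+2\delta(s),$$
and (8) gives $\sum_sw(s)\,\mathrm{sd}_s(\gamma Z)^2\le\nu(G)+2D$. By Cauchy–Schwarz and the AM–GM inequality,
$$D\le w(b)+c\sqrt{(\nu(G)+2D)\Gamma}+c\Gamma\le w(b)+\tfrac14(\nu(G)+2D)+(c^2+c)\Gamma .$$
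Rearranging bounds $D$ and proves the lemma. ∎

**Lemma 6.** *On $\mathcal E$, every state with $u(s)<1$ satisfies $u(s)\ge\kappa(s)+\gamma\mathbb E_{s,\bot}u(s')$. Moreover, the comparator of Theorem 1 satisfies $\nu(u)\lesssim\Xi$.*

*Proof.* Let $F=1-\gamma+\gamma v(s')=1-\gamma u(s')$. If $u(s)<1$, then
$$v(s)=\Phi^1_{s,\bot}[F]-\kappa(s)\le\mathbb E_{s,\bot}F-\kappa(s),$$
which is the first claim. For every $s$, (4) and Lemma 3 give
$$\begin{aligned}u(s)-\gamma\mathbb E_{s,\bot}u(s')=\mathbb E_{s,\bot}F-v(s)&\le\min\{1,\mathbb E_{s,\bot}F-\Phi^1_{s,\bot}[F]\}+\kappa(s)\\&\lesssim\mathrm{sd}_{s,\bot}(\gamma u(s'))\sqrt{\ell(s,\bot)}+\ell(s,\bot).\end{aligned}$$
Apply Lemma 5 to $(\bot,0)$ started from $\nu$, with $Y=u$ and $G=b=0$. ∎

**Lemma 7.** *On $\mathcal E$, we have $\hat V\le V^*$. Moreover, both $(\pi,\lambda)$ and $(\bot,0)$, started from any $\rho$, satisfy*
$$\rho\big((\tilde V-\hat V)_+\big)\lesssim\nu\big((V^\mu-\hat V)_+\big)+\sum_sw(s)\sigma(s)\sqrt{\ell_s}+\Gamma .$$

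*Proof.* We have $g\le V^*$ and $\hat Q(s,o)\le\mathbb E_{s,o}[r+\gamma\hat V(s')]$. Hence $\hat V-V^*\le\gamma\|(\hat V-V^*)_+\|_\infty$, and so $\hat V\le V^*$. It follows that $\hat Q\le1$, and (5) gives $\hat V(s)\ge\hat Q(s,o)$ for every $o$.

Take $Y=(\tilde V-\hat V)_+$ and $G=(V^\mu-\hat V)_+$, and define $Z$ as in Lemma 5. Then
$$U-Z=\lambda\min\{V^\mu,\hat V\}(s')+(1-\lambda)\min\{\tilde V,\hat V\}(s')\le\hat V(s').$$
So $F=r+\gamma(U-Z)$ is one of the tests in $\mathcal E$, evaluated at $\hat V$. Monotonicity of $\Phi$ gives
$$\hat V(s)\ge\Phi^2_{s,\pi(s)}[F]-\kappa(s)\mathbf 1\{\pi(s)=\bot\}.$$
Since $\tilde V(s)=\mathbb E_sF+\gamma\mathbb E_sZ$ and $\tilde V\le1$,
$$\begin{aligned}\tilde V(s)-\hat V(s)-\gamma\mathbb E_sZ&\le\min\{1,\mathbb E_sF-\Phi^2_{s,\pi(s)}[F]\}+\kappa(s)\mathbf 1\{\pi(s)=\bot\}\\&\lesssim\big(\sigma(s)+\mathrm{sd}_s(\gamma Z)\big)\sqrt{\ell_s}+\ell_s .\end{aligned}$$
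Because $Z\ge0$, the same bound holds for $Y(s)-\gamma\mathbb E_sZ$. Apply Lemma 5 with $b(s)$ a constant multiple of $\sigma(s)\sqrt{\ell_s}$. ∎

#### A.1.3 Imitation Component

The next lemma says that cloning from $n$ samples is, on average, at least as good as acting correctly and being terminated with probability $1/(n+1)$ at each visit.

**Lemma 8.** *Consider a finite discounted MDP with nonnegative rewards, a stationary policy $\beta$, and a set $K$ of states. For $x\in K$, let $\hat\beta(\cdot|x)$ be the empirical law of $n(x)$ independent draws from $\beta(\cdot|x)$, independently over $x$, and arbitrary if $n(x)=0$. Outside $K$, let $\hat\beta=\beta$. Put $\omega(x)=n(x)/(n(x)+1)$ on $K$ and $\omega=1$ elsewhere. If $f\le\omega\,T^\beta f$, then $\mathbb EV^{\hat\beta}\ge f$.*

*Proof.* Describe a reward process by giving each state a *row*, consisting of a nonnegative reward and a substochastic transition vector. For one $x\in K$ at a time, replace the row of $\hat\beta$ by $\omega(x)$ times the row of $\beta$. We claim that no replacement increases the expected value at any state.

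Condition on all rows other than that of $x$. Let $\alpha(y)$ be the expected discounted reward from $y$ before hitting $x$. Let $\zeta(y)\in[0,1]$ be the expected discount factor at the hitting time, counted as zero if $x$ is never hit. Thus $\alpha(x)=0$ and $\zeta(x)=1$. Neither function depends on the row of $x$, and the value function is $V=\alpha+\zeta V(x)$. So it suffices to compare the two values at $x$. Put
$$R(a)=\mathbb E_{x,a}[r+\gamma\alpha(s')]\ge0,\qquad q(a)=1-\gamma\mathbb E_{x,a}\zeta(s')\in(0,1],$$
and let $\bar R$ and $\bar q$ be their means under $\beta(\cdot|x)$. Write $n=n(x)$.

After the replacement, $V(x)=\frac n{n+1}\big(\bar R+(1-\bar q)V(x)\big)$, so $V(x)=n\bar R/(1+n\bar q)$. This settles the case $n=0$. For $n\ge1$ and draws $a_1,\dots,a_n$, the value before the replacement is $\sum_iR(a_i)/\sum_iq(a_i)$. By symmetry, independence and Jensen's inequality,
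$$\mathbb E\frac{\sum_iR(a_i)}{\sum_iq(a_i)}\ge n\,\mathbb E\frac{R(a_1)}{1+\sum_{i\ge2}q(a_i)}\ge\frac{n\bar R}{1+(n-1)\bar q}\ge\frac{n\bar R}{1+n\bar q}.$$
This proves the claim.

After all replacements, the value is the fixed point of the monotone contraction $\omega T^\beta$. That fixed point is at least $f$. ∎

**Lemma 9.** *On $\mathcal E$, $\mathbb E[V^{\hat\pi}\mid\mathcal F]\ge\hat V$. If $h$ is improvable, the same holds for the stationary version.*

*Proof.* Given $\mathcal F$, the objects $\kappa$, $u$, $\hat V$, $B$ and $o(\cdot)$ are fixed, and the actions in folds 3 and 4 are independent draws from the behavior policy. We first record two facts.

(i) Let $s\notin B$, so that $\hat V(s)\le\hat Q(s,o(s))$. If $o(s)\in\mathcal A$, then $\hat V(s)\le\mathbb E_{s,o(s)}[r+\gamma\hat V(s')]$. If $o(s)=\bot$, then $T^\mu\hat V\le V^*\le1$ gives
$$\hat V(s)\le T^\mu\hat V(s)-\kappa(s)\le(1-\kappa(s))T^\mu\hat V(s).$$

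(ii) If $h'$ is an improvable heuristic, then $f=(h'-u)_+$ satisfies $f\le(1-\kappa)T^\mu f$. This is trivial where $f(s)=0$. Elsewhere $u(s)<1$, and Lemma 6 gives
$$1\ge T^\mu f(s)\ge T^\mu h'(s)-\gamma\mathbb E_{s,\bot}u(s')\ge f(s)+\kappa(s),$$
which implies the claim.

The policy $\hat\pi$ is stationary on the enlarged state space consisting of $(s,0)$ for $s\notin B$ and $(s,1)$ for all $s$. The second coordinate records whether $B$ has been entered. The two layers clone from different folds. Define
$$f(s,0)=\hat V(s),\qquad f(s,1)=(V^\mu-u)_+(s).$$
On $B$ we have $f(s,1)\ge g(s)=\hat V(s)$. Hence (i) verifies the hypothesis of Lemma 8 on layer 0, and (ii) with $h'=V^\mu$ verifies it on layer 1. In both cases we use $1-\kappa\le\omega$. Lemma 8 gives the first claim.

For the stationary version, take $f=\hat V$. Outside $B$, use (i). On $B$, fact (ii) with $h'=h$ gives $\hat V=g\le(1-\kappa)T^\mu g\le(1-\kappa)T^\mu\hat V$. Apply Lemma 8 again. ∎

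### A.2 Proof of Theorem 1

Work on $\mathcal E$, and let $G=(V^\mu-\hat V)_+$. We bound $\nu(G)$ in two ways.

- Since $\hat V\ge h-u$, we have $G\le V^\mu-h+u$. Lemma 6 gives $\nu(G)\lesssim\nu(V^\mu-h)+\Xi$.
- Lemmas 7 and 4, applied to $(\bot,0)$ started from $\nu$, give $\nu(G)\lesssim\sqrt\Xi+\Xi$.

Thus $\nu(G)\lesssim\mathrm{Err}+\Xi$. Lemma 7 for $(\pi,\lambda)$ started from $d_0$ now bounds $\tilde V(d_0)-\hat V(d_0)$ by the right side of (6). By Lemma 9,
$$\tilde V(d_0)-\mathbb EV^{\hat\pi}(d_0)\le\mathbb E\big[\mathbf 1_{\mathcal E}\big(\tilde V(d_0)-\hat V(d_0)\big)\big]+5/N .$$
The measure $w+z$ has mass $H\ge1$, and $\ell\ge1/N$. Hence $1/N\le\Gamma+\Xi$, which proves (6).

If $\Gamma\le1$, then (7) follows from (6) and Lemma 4. If $\Gamma>1$, then (7) is trivial. ∎

## B Extended Results for Theorem 2

We use three families, one for each term of $\mathcal R$. Each is indexed by $\theta\in\{\pm1\}^k$ and has actions $\pm1$. The absorbing states $\mathsf{win}$ and $\mathsf{lose}$ pay $1-\gamma$ and $0$ per step, so their values are $1$ and $0$. Unspecified rewards are zero. Where the two actions are identical, $\pi^*$ plays $+1$.

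Multiplying all rewards by $V_{\max}\le H$ gives the general case. The learner may output a randomized, history-dependent policy.

### B.1 Technical Lemmas

**Lemma 10.** *Suppose that flipping $\theta_j$ changes the law of a tuple only by exchanging coins of bias $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$, on an event of probability at most $q$. Suppose that the learner's other inputs do not depend on $\theta$. If $\varepsilon\le\min\{1/2,(8Nq)^{-1/2}\}$ and $\theta$ is uniform, then every guess of $\theta_j$ is wrong with probability at least $1/4$.*

*Proof.* Fix the other coordinates. The KL divergence between the two laws of the dataset is at most
$$Nq\,\varepsilon\log\tfrac{1+\varepsilon}{1-\varepsilon}\le4Nq\varepsilon^2\le1/2 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So the average error probability is at least $1/4$. ∎

### B.2 Proof of Theorem 2

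**Upper bound.** Condition 1 gives $\Gamma\le H_\lambda CSL/N$ and $\Xi\le HCSL/N$. Since $\nu\le z$, it also shows that $\nu$ lives on the data support. Hence $\nu(V^\mu-h)\le\eta$. Substituting in (7) proves (a).

**Family I: planning.** Let $k=S-2$, and let $d_0$ be uniform on $x_1,\dots,x_k$. Action $a$ at $x_j$ leads to $\mathsf{win}$ with probability $(1+a\theta_j\varepsilon)/2$, and to $\mathsf{lose}$ otherwise. Set $\mu(x_j,\pm1)=1/(kCH_\lambda)$. Split the remaining mass equally between $(\mathsf{win},+1)$ and $(\mathsf{lose},+1)$, so that each has mass at least $1/C$.

We have $w(x_j)=1/k$, $z(x_j)=0$ and $d^{\pi^*}(x_j)=1/(kH)$. So condition 1 holds and $C^*\le C$. The behavior policy is optimal after the first step, so the bias is zero. The exact heuristic has $h(x_j)=\gamma/2$ and does not depend on $\theta$.

A wrong first action costs $\gamma\varepsilon$. Apply Lemma 10 with $q=2/(kCH_\lambda)$ and the largest allowed $\varepsilon$. The regret averaged over $\theta$ is at least
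$$\gamma\varepsilon/4\gtrsim\min\{1,\sqrt{H_\lambda CS/N}\}.$$

**Family II: imitation.** Let $k=S-2$ and $p=\min\{C/(2N),1/(2kH)\}$. The states are $y_0,\dots,y_k$ and $\mathsf{lose}$. Put $d_0(y_j)=p$ for $j\ge1$, $d_0(y_0)=1-kp$, and $\theta_0=+1$. At $y_j$, action $\theta_j$ pays $1-\gamma$ and draws the next state from $d_0$. The other action pays zero and leads to $\mathsf{lose}$. Set $\mu(y_j,\theta_j)=p/C$ for $j\ge1$, with the remaining mass on $(y_0,+1)$.

The behavior policy is optimal, so the bias is zero. The exact heuristic equals $1$ at every $y_j$ and does not depend on $\theta$. Since $w=H_\lambda d_0$, $z=(H-H_\lambda)d_0$, and $d^{\pi^*}$ has state marginal $d_0$, condition 1 holds and $C^*\le C$.

The regret equals $\mathbb E\gamma^{T'}$, where $T'$ is the time of the first wrong action. Let $J$ be the set of states $y_j$, $j\ge1$, at which the dataset contains no action, and let $\xi=d_0(J)\le1/(2H)$. Then
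$$\mathbb E\xi=kp(1-p/C)^N\ge kp/2 .$$
For uniform $\theta$, the signs on $J$ remain uniform given the data.

Draw in advance the i.i.d. sequence of states that the learner visits until its first error, and let $T$ be the first time this sequence is in $J$. If the learner has not erred before $T$, it errs at $T$ with probability $1/2$. So, given the data, the regret is at least
$$\frac12\mathbb E\gamma^T=\frac{\xi}{2(1-\gamma+\gamma\xi)}\ge\frac{H\xi}4 .$$
The average regret is therefore at least $Hkp/8\gtrsim\min\{1,HCS/N\}$.

**Family III: heuristic error.** Let $k=\lfloor(S-2)/3\rfloor$, and let $d_0$ be uniform on $x_1,\dots,x_k$. Action $a$ at $x_j$ leads to $y_{j,a}$. Under both actions, $y_{j,a}$ returns to itself with probability $\gamma$. Otherwise it exits, to $\mathsf{win}$ with conditional probability $(1+a\theta_j\varepsilon)/2$ and to $\mathsf{lose}$ with the remaining probability. Thus
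$$V^*(y_{j,a})=V^\mu(y_{j,a})=\frac{\gamma(1+a\theta_j\varepsilon)}{2(1+\gamma)} .$$
The bias is zero, and a wrong first action costs $\gamma^2\varepsilon/(1+\gamma)\ge\varepsilon/6$.

Set $\mu(x_j,a)=\mu(y_{j,a},+1)=1/(kC)$, and split the remaining mass as in Family I. Each absorbing state has mass at least $1/C$ because $C\ge6$. Each other state has $w\le H_\lambda/k$, $z\le H/k$ and $d^{\pi^*}\le1/k$. So condition 1 holds and $C^*\le C$.

Let $h$ be the behavior value in the MDP where every exit wins with probability $(1-\varepsilon)/2$. It does not depend on $\theta$, and $0\le V^\mu-h\le\varepsilon$. Apply Lemma 10 with $q=2/(kCH)$ and $\varepsilon=\min\{\eta,1/2,(8Nq)^{-1/2}\}$. The average regret is at least
$$\varepsilon/24\gtrsim\min\{\eta,\sqrt{HCS/N}\}.$$

**Combining the families.** The largest of the three lower bounds is $\gtrsim\mathcal R$, which proves (b). For (c), take Family III with $\eta=1$ and replace $h$ by $V^\mu$. The resulting instances lie in $\mathcal I(C,0)$, and the change does not affect an algorithm that ignores $h$. ∎

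## C Proofs of the Remaining Results

**Proof of Corollary 1.** Since $C^*<\infty$, the comparator never leaves the data support. So $\mathrm{Err}=0$, and the convention of Geng et al. that $\lambda$ vanishes off the support has no effect. We have
$$\Gamma\le\frac{H_\lambda L}{N\mu_{\min}},\qquad\Xi\le\frac{(H-H_\lambda)L}{N\mu_{\min}},$$
and (7) gives the third entry. For the second, use $\tilde V^{\pi^*}\le V^*$ and apply (7) to $(\pi^*,0)$, for which $\Xi=0$ and $\Gamma\le HC^*SL/N$. ∎

**Proof of Corollary 2.** Use Hoeffding's inequality at the at most $N$ labeled states, together with the argument of Lemma 3(a). With probability $1-O(1/N)$,
$$0\le V^\mu(s)-h(s)\lesssim\sqrt{\ell(s,\bot)}\quad\text{for all }s .$$
Condition on such labels. Since $\lambda\le1-\lambda$, the identities (8) give $\nu\le w$. Also, $\ell(s,\bot)\le\ell(s,\pi(s))$, and $\nu$ has mass at most one. By Cauchy–Schwarz, $\nu(V^\mu-h)\lesssim\sqrt\Gamma$. Now apply (7), and absorb the failure probability as in Appendix A.2. ∎

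**Proof of Corollary 3.** (a) Let $P$ be the state transition matrix of the behavior policy. The state marginal satisfies $\mu=(1-\gamma)d_0+\gamma\mu P$, so $\gamma^t\mu P^t\le\mu$ for all $t$. Since $\lambda H_\lambda\le1$,
$$\nu\le\lambda H_\lambda C\,\gamma\mu P\le C\mu .$$
In the series $z=\sum_{t\ge0}\gamma^t\nu P^t$, each of the first $\lceil H\log N\rceil$ terms is therefore at most $C\mu$. The remaining terms have total mass at most $H/N$. Hence $\Xi\lesssim HCSL^2/N$, and (7) gives the claim.

(b) Take the MDPs of Family III. Let $\mu$ be the occupancy of the policy that is uniform at each $x_j$ and plays $+1$ elsewhere. Then $C^*\le2$, and by symmetry $\mu$ does not depend on $\theta$. Lemma 10, with $q=1/(kH)$ and the largest allowed $\varepsilon$, gives the lower bound.

For the upper bound, use the comparator $(\pi^*,1)$, which has zero bias. Its only transition before the handover is deterministic, so the first term of (6) vanishes. Since $\mu(x_j,a)=1/(2kH)$ and $z\le2H\mu$, we have $\Gamma+\Xi\le4HSL/N$. ∎

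**Proof of Proposition 1.** Let $k=\lceil\sqrt N\rceil$, and start at a state $x$. Action $+1$ leads to $y$, and action $-1$ leads to a uniformly random state among $y_1,\dots,y_k$. Action $+1$ at $y$ and action $\theta_j$ at $y_j$ lead to $\mathsf{win}$. The other actions at these states lead to $\mathsf{lose}$. For large $N$, set
$$\mu(x,+1)=0.2,\quad\mu(y,+1)=0.18,\quad\mu(y,-1)=0.02,\quad\mu(x,-1)=N^{-2/3},\quad\mu(y_j,\theta_j)=N^{-2/3}/k,$$
and split the remaining mass equally between the absorbing states. Take $\pi^*(x)=+1$. Then $C^*=O(1)$, $h(y)=0.45$, $h(y_j)=0.5$ and $\tilde V^{\pi^*}(x)=0.225$.

HUBL with VI-LCB uses $O(\log N)$ batches, each of size $\Omega(N/\log N)$. A pair seen $n$ times in a batch receives a penalty $O(\sqrt{\log N/n})$. With probability tending to one, every batch contains $(x,-1)$ at least $N^{1/4}$ times. Since $\lambda=1$, every iterate then has
$$Q(x,-1)=0.25-o(1)>0.225\ge Q(x,+1),$$
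so the output plays $-1$ at $x$.

In expectation, only $o(k)$ of the states $y_j$ have a logged action. At the others, the output is wrong with probability $1/2$ for uniform $\theta$. Its average value is therefore $0.125+o(1)$, and some $\theta$ has expected regret at least $0.1-o(1)$. ∎

## D Limitations and Future Work

Like (3), our guarantees hold in expectation, for tabular problems with i.i.d. transitions. A logarithmic gap remains in Theorem 2. Its lower bound ranges over general data distributions, and we do not claim that Corollary 3(a) is tight for occupancy data.

The heuristic is treated as side information. In particular, the returns in Corollary 2 are independent of the transitions, and their rollouts are not counted in $N$. We have not analyzed returns computed from the training trajectories themselves, or blending factors that depend on future rewards. These cases and function approximation are left for future work.
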